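# Regularized entanglement of formation of fermionic Gaussian states with flat spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under parity superselection, many copies of a fermionic Gaussian state can require less entanglement per copy than a single one. Salek, Negari, Smith, Eisert, and Leung computed the limiting rate for one two-mode state. We compute it for every Gaussian state proportional to a projector, on any finite number of modes and for any bipartition of the modes. The regularized entanglement of formation is $\frac12\operatorname{Tr}h(\Pi_A)$, where $h$ is the binary entropy and $\Pi_A$ is Alice's block of the projector onto the linear forms that annihilate the state. Gaussian ensembles attain this rate with an excess of $O(\sqrt m)$ on $m$ copies. The matching lower bound covers all physical decompositions of all physical states with the same covariance matrix. For the full-rank two-mode family studied by the same authors, we prove that the regularized value is at most half the one-copy value, and that Gaussian decompositions stay strictly above this bound. Gaussian decompositions are therefore not asymptotically optimal in general. We do not determine the exact value for that family.

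## I. Introduction

The entanglement of formation of a mixed state is the least average entanglement of a pure-state ensemble that realizes it [1]. Its regularization over many copies gives, in ordinary quantum theory, the entanglement cost [2]. The regularization cannot be omitted [3], and it has been evaluated in few cases where it matters. Bosonic Gaussian states avoid the difficulty: Gao and Adesso proved that their formation value is additive and is attained by Gaussian ensembles [4].

Fermions behave differently. Salek, Negari, Smith, Eisert, and Leung [5] studied the two-mode Gaussian state $\tau=(\mathbb 1-i\gamma_2\gamma_3)/4$ and proved
$$
E_F^{\rm phys}(\tau^{\otimes m})=E_F^{\rm fG}(\tau^{\otimes m})=\lceil m/2\rceil\log2 . \tag{1.1}
$$
Here $E_F^{\rm phys}$ allows all pure states of definite parity, and $E_F^{\rm fG}$ allows only Gaussian ones. Their converse counts eigenvalue multiplicities. It depends on a perfect correlation between one Majorana operator of Alice and one of Bob, which a generic small Gaussian rotation of $\tau$ destroys.

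We treat every Gaussian state proportional to a projector, and call such states *flat*. They are the maximally mixed states on ground spaces of quadratic Hamiltonians, and their covariance matrices are those with $M^3=-M$. For every flat state and every bipartition of its modes, we prove
$$
\lim_{m\to\infty}\frac{E_F^{\rm phys}(\rho^{\otimes m})}m
=\lim_{m\to\infty}\frac{E_F^{\rm fG}(\rho^{\otimes m})}m
=\frac12\operatorname{Tr}h\!\left(\frac{(iM-M^2)_A}{2}\right). \tag{1.2}
$$
The subscript denotes Alice's principal block. For $\tau$ the right side is $\frac12\log2$.

As an example, take an equal mixture of an even and an odd two-mode pure state, with Schmidt weights $p$ and $q$. One copy has formation value $\frac12[h(p)+h(q)]$. The regularized value is $\frac12h(p+q-2pq)$, which is smaller whenever both pure states are entangled.

Both directions of the proof use the orthogonal rotations that mix the copies. These act by local unitaries and preserve the support. Their highest weight vectors give the ensemble. For the converse, we take a minimizer of a penalized entanglement entropy and sum its second variations along the complexified rotations. The resulting inequality fixes the rate at which Alice's entropy grows under noise, and integrating this rate gives Eq. (1.2).

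We also consider the noisy family $\tau_t=(\mathbb 1-it\gamma_2\gamma_3)/4$, whose regularization was left open in Ref. [5]. Its one-copy value is $f(t)=h\big((1+\sqrt{1-t^2})/2\big)$. For $0<t<1$ we prove
$$
E_F^{{\rm phys},\infty}(\tau_t)\le\tfrac12f(t)<E_F^{{\rm fG},\infty}(\tau_t). \tag{1.3}
$$
Adesso [6] found a gap between the two roofs on four modes, and asked whether Gaussian decompositions might still attain the regularized value. By Eqs. (1.2) and (1.3), they do for flat states and do not in general.

Our arguments build on earlier work. The one-copy two-mode formula is due to D'Ariano *et al.* [7]. Pairing the free Majoranas of two copies extends the construction for $\tau$ in Refs. [5,8]. Bravyi [9] minimized the output entropy of unital Gaussian channels over Gaussian inputs. Applied to two uses, his formula is the Gaussian-restricted form of Eq. (1.2) when Alice's marginal is maximally mixed.

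Among the methods, averaging over local symmetries follows Vollbrecht and Werner [10]. Gour and Friedland [11] used complex second variations of the output entropy, and second variations of a penalized functional also enter the bosonic proof in Ref. [4]. Summing second variations over directions obtained from symmetries goes back to Lawson and Simons [12]. Integrating entropy production along a noise flow is familiar from entropy power inequalities [13].

Section II sets out the definitions. Section III proves Eq. (1.2), and Sec. IV proves Eq. (1.3). The appendices contain a continuity estimate and an integral.

## II. Fermionic setting and flat states

### A. States and entanglement measures

We use the conventions of Ref. [5]; see Ref. [14] for background. There are $n=n_A+n_B$ modes, with Majorana operators satisfying $\{\gamma_\mu,\gamma_\nu\}=2\delta_{\mu\nu}$. A state is *physical* if it commutes with total parity, and a vector is physical if it has definite parity. Products are fermionic products, and reduced states are restrictions to mode algebras. Logarithms are natural, and $h(x)=-x\log x-(1-x)\log(1-x)$.

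The covariance matrix of a state $\omega$ is $M_{\mu\nu}=\frac i2\operatorname{Tr}\omega[\gamma_\mu,\gamma_\nu]$. A Gaussian state is determined by it through Wick's rule and is written $\rho(M)$. A pure Gaussian state has a covariance matrix $K$ with $K^2=-\mathbb 1$, and its entanglement is
$$
S(\psi_A)=\tfrac12\operatorname{Tr}h\big((\mathbb 1+iK_A)/2\big). \tag{2.1}
$$

The roof $E_F^{\rm phys}(\omega)$ is the least average of $S(\psi_A)$ over decompositions of $\omega$ into physical pure states. The roof $E_F^{\rm fG}\ge E_F^{\rm phys}$ uses pure Gaussian states. By Carathéodory's theorem, continuous ensembles give the same values as finite ones. A superscript $\infty$ denotes the limit per copy.

### B. Flat Gaussian states

Suppose that $M^3=-M$. Then $iM$ has eigenvalues in $\{0,\pm1\}$, and the projector onto its $+1$ eigenspace is
$$
\Pi=\tfrac12(iM-M^2).
$$
Write $\gamma(v)=\sum_\mu v_\mu\gamma_\mu$. An orthonormal basis $v_a$ of the range of $\Pi$ gives canonical annihilation operators $c_a=\gamma(v_a)/\sqrt2$. A real orthonormal basis of $\ker M$ gives the *free Majoranas* $\lambda_1,\dots,\lambda_{2k}$. The state $\rho(M)$ is maximally mixed on the joint kernel of the $c_a$, which has dimension $2^k$.

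Every state $\omega$ with covariance matrix $M$ is supported on this kernel, because
$$
\operatorname{Tr}\omega\,\gamma(v)^\dagger\gamma(v)=v^\dagger(\mathbb 1-iM)v .
$$
Hence so is every branch of a decomposition of $\omega$. Moreover, $\operatorname{Tr}\omega\,\lambda_\alpha\lambda_\beta=\delta_{\alpha\beta}$.

**Definition II.1.** For $M^3=-M$, let $\Pi_A$ be Alice's $2n_A\times2n_A$ block of $\Pi$, and put
$$
\mathcal E(M):=\tfrac12\operatorname{Tr}h(\Pi_A).
$$

This quantity is additive under direct sums of covariance matrices.

## III. Exact regularized entanglement of formation

**Theorem III.1 (Formation rate of flat states).** Let $M$ be a bipartite covariance matrix with $M^3=-M$, and let $2k=\dim\ker M$. Every physical state $\omega$ with covariance matrix $M$ satisfies
$$
E_F^{\rm phys}(\omega)\ge\mathcal E(M). \tag{3.1}
$$
For the Gaussian state $\rho=\rho(M)$ and every $m\ge1$,
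$$
m\,\mathcal E(M)\le E_F^{\rm phys}(\rho^{\otimes m})\le E_F^{\rm fG}(\rho^{\otimes m})
\le m\,\mathcal E(M)+\big(k\sqrt{2m}+3\big)n_A\log2 . \tag{3.2}
$$
In particular, both regularized roofs equal $\mathcal E(M)$.

The first inequality in Eq. (3.2) is Eq. (3.1) applied to $\rho^{\otimes m}$. We construct the ensemble first and then prove Eq. (3.1).

### A. The highest weight construction

Label the copies by $j,l\in\{1,\dots,m\}$, and let $\mathcal C_m$ be the joint kernel of all $c_{aj}$. On this space define
$$
J_{jl}=\frac i2\sum_\alpha\lambda_{\alpha j}\lambda_{\alpha l}\quad(j\ne l),
\qquad
H=\sum_{\alpha<\beta}\Big(\sum_j i\lambda_{\alpha j}\lambda_{\beta j}\Big)^2 . \tag{3.3}
$$
The $J_{jl}$ generate the rotations of the copy index. They represent $\mathfrak{so}(m)$ and commute with $H$.

Let $\xi\in\mathcal C_2$ be the pure Gaussian state with $i\lambda_{\alpha1}\lambda_{\alpha2}=1$ for all $\alpha$. It spans the eigenspace of $J_{12}$ with the largest eigenvalue $k$.

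**Lemma III.2 (Local rotations and the pair state).** On $\mathcal C_m$, each $e^{iyJ_{jl}}$ with $y\in\mathbb R$ acts as a product of local Gaussian unitaries. The state $\xi$ has entanglement $2\mathcal E(M)$, and $H\xi^{\otimes q}=0$ for $m=2q$.

*Proof.* The sum over all Majoranas of a copy satisfies
$$
\sum_\mu\gamma_{\mu j}\gamma_{\mu l}
=\sum_\alpha\lambda_{\alpha j}\lambda_{\alpha l}
+2\sum_a\big(c_{aj}^\dagger c_{al}-c_{al}^\dagger c_{aj}\big).
$$
The left side is the sum of an Alice term and a Bob term. The last sum vanishes on $\mathcal C_m$. This proves the first claim.

The projector onto $\ker M$ is $\Pi_0=\mathbb 1-\Pi-\bar\Pi$, and $\xi$ has covariance matrix
$$
K=\begin{pmatrix}M&\Pi_0\\-\Pi_0&M\end{pmatrix}.
$$
A unitary on the copy index alone brings $(\mathbb 1+iK)/2$ to $\Pi\oplus(\mathbb 1-\bar\Pi)$. Equation (2.1) then gives entanglement $\operatorname{Tr}h(\Pi_A)$.

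Finally, $\lambda_{\alpha2}\xi=-i\lambda_{\alpha1}\xi$ implies $(\lambda_{\alpha1}\lambda_{\beta1}+\lambda_{\alpha2}\lambda_{\beta2})\xi=0$ for $\alpha\ne\beta$. ∎

*Proof of achievability in Theorem III.1.* The case $k=0$ is Eq. (2.1). Assume $k\ge1$, and first let $m=2q$.

Decompose $\mathcal C_m$ into isotypic components under $\mathfrak{so}(m)$. A highest weight $w$ lists the eigenvalues of $J_{12},J_{34},\dots$, so it consists of integers with
$$
k\ge w_1\ge\dots\ge w_{q-1}\ge|w_q|.
$$
Let $V_w$ be the space of highest weight vectors of weight $w$. By Schur's lemma, averaging the maximally mixed state on $V_w$ over copy rotations gives the maximally mixed state on the isotypic component. By Lemma III.2, these rotations preserve the entanglement of each branch.

To choose Gaussian branches, we use skew Howe duality [15] in the following form. Identify $\mathcal C_m$ with $\bigwedge(\mathbb C^{2k}\otimes\mathbb C^q)$, with vacuum $\xi^{\otimes q}$. Then each nonzero $V_w$ is irreducible under the group $O(2k)$ acting on the index $\alpha$, and contains a Slater determinant. The $O(2k)$ orbit of this determinant is a Gaussian ensemble for the maximally mixed state on $V_w$. For the physical roof alone, any orthonormal basis of $V_w$ would do.

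Let $\ell$ be the number of entries of $w$ that differ from $k$. They are the last $\ell$ entries. Every vector of $V_w$ is therefore a product of $\xi^{\otimes(q-\ell)}$ with a vector on $2\ell$ copies, and has entanglement at most
$$
m\,\mathcal E(M)+2\ell\,n_A\log2 . \tag{3.4}
$$

It remains to bound the mean of $\ell$. The Casimir operator $\sum_{j<l}J_{jl}^2$ has the value $\sum_iw_i(w_i+m-2i)$ on the component $w$. At $w=(k,\dots,k)$ this equals $qk(k+q-1)$. The index $i=q-r$ lowers it by
$$
(k-w_i)(k+w_i+2r).
$$
This is always nonnegative, and it is at least $2r+1$ for $1\le r<\ell$. The total deficit is thus at least $\ell^2-1$.

In the state $\rho^{\otimes m}$, each $J_{jl}^2$ has mean $k/2$, so the mean deficit is $qk(k-\frac12)$. Hence $\mathbb E\,\ell^2\le qk^2+1$, and $\mathbb E\,\ell\le k\sqrt q+1$. Averaging Eq. (3.4) proves the bound for even $m$. For odd $m$, the remaining copy costs at most $n_A\log2$. ∎

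### B. The lower bound for physical decompositions

For the converse we keep the support fixed and vary the bipartition. For a column $x$ of operators, $x^*$ denotes the column of adjoints, and $x^{\mathsf T}$ and $x^\dagger=(x^*)^{\mathsf T}$ denote rows.

Fix an even number $d$. Let one copy consist of Majoranas $\lambda_1,\dots,\lambda_d$ and modes $c_1,\dots,c_d$, and define $\mathcal C_m$, $J_{jl}$, $H$, and $\xi$ as above. A *cut* is a pair $\kappa=(X,N)$ of $d\times d$ matrices with
$$
X\text{ real},\qquad N\ge0,\qquad XX^{\mathsf T}+N+\bar N=\mathbb 1 .
$$
It gives Alice the $d$ Majoranas
$$
\gamma=X\lambda+Wc+\bar Wc^*,\qquad W=\sqrt{2N}, \tag{3.5}
$$
of each copy. Bob holds the $2d$ Majoranas that complete them to an orthonormal basis. We call the cut *regular* if $X$ and $N$ are invertible.

By Wick's rule for the vacuum, Alice's state for a vector in $\mathcal C_m$ depends on $W$ only through $WW^\dagger=2N$. This remains true if $W$ is rectangular and the number of vacuum modes is changed.

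For even $m$, define
$$
u_m(\kappa)=\min_\psi\big[S(\psi_A)+m^{-1/2}\langle H\rangle_\psi\big],
\qquad
e(\kappa)=\liminf_{m\to\infty}\frac{u_m(\kappa)}m , \tag{3.6}
$$
where $\psi$ ranges over the physical unit vectors of $\mathcal C_m$. Appendix A shows that $e$ is continuous. The main step concerns the entropy production
$$
I(\psi)=\sum_{\mu,j}\operatorname{Tr}\big[(\psi_A-\gamma_{\mu j}\psi_A\gamma_{\mu j})\log\psi_A\big].
$$

**Proposition III.3 (Entropy production at a minimizer).** For a regular cut, $\psi_A$ is invertible for every physical unit vector $\psi\in\mathcal C_m$. Every minimizer in Eq. (3.6) satisfies
$$
I(\psi)=m\operatorname{Tr}\big[(\mathbb 1-2N)\log(N^{-1}-\mathbb 1)\big]+O(m^{3/4}), \tag{3.7}
$$
uniformly on compact sets of regular cuts.

We prove this in the next subsection, after deducing the theorem from it.

*Proof of the converse in Theorem III.1.* We first show that every cut satisfies
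$$
e(X,N)=\tfrac12\operatorname{Tr}h(N). \tag{3.8}
$$
Let $\kappa$ be regular. For $s\ge0$ consider the regular cuts
$$
\kappa_s=(e^{-s}X,N_s),\qquad N_s=\tfrac12\mathbb 1+e^{-2s}\big(N-\tfrac12\mathbb 1\big).
$$
Alice's state for $\kappa_s$ is obtained by replacing each of her Majoranas $\gamma$ with $e^{-s}\gamma+\sqrt{1-e^{-2s}}\,(c'+c'^\dagger)$, where $c'$ is a fresh vacuum mode. This multiplies each moment of degree $p$ by $e^{-ps}$. Since $\psi_A$ is even, for fixed $\psi$ we get
$$
\partial_s\psi_A=\frac12\sum_{\mu,j}(\gamma_{\mu j}\psi_A\gamma_{\mu j}-\psi_A),
\qquad
\partial_sS(\psi_A)=\frac12I(\psi).
$$

The function $u_m(\kappa_s)$ is the minimum of a smooth function over a compact set. It is therefore locally Lipschitz in $s$. Wherever it is differentiable, its derivative equals $I(\psi)/2$ at any minimizer. Also,
$$
\partial_s\operatorname{Tr}h(N_s)=\operatorname{Tr}\big[(\mathbb 1-2N_s)\log(N_s^{-1}-\mathbb 1)\big].
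$$
Integrating Eq. (3.7) over a bounded interval shows that $e(\kappa_s)-\frac12\operatorname{Tr}h(N_s)$ does not depend on $s$.

As $s\to\infty$, the cut tends to $(0,\frac12\mathbb 1)$. There Alice's state is always maximally mixed, and $\xi^{\otimes m/2}$ has no penalty. Both sides of Eq. (3.8) then equal $\frac d2\log2$. Continuity of $e$ proves Eq. (3.8) for regular cuts.

Regular cuts are dense: a small $s$ makes $N_s$ positive definite, after which $X$ can be perturbed and the real part of $N$ adjusted. Thus Eq. (3.8) holds for all cuts.

Now let $\omega$ have covariance matrix $M$. Giving Alice a vacuum mode, or Bob a maximally mixed mode, leaves $\mathcal E$ unchanged and cannot increase $E_F^{\rm phys}$. We may therefore assume $2k=2n_A=d$. Expanding Alice's Majoranas in the operators $\lambda_\alpha,c_a,c_a^\dagger$ of Sec. II B gives Eq. (3.5) with a possibly rectangular $W$ and $N=\bar\Pi_A$.

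Take a physical decomposition of $\omega$ with average entanglement $\bar S$. Draw $m$ branches independently and form their product. Its mean entanglement is $m\bar S$. Its mean value of $\langle H\rangle$ is $\operatorname{Tr}\omega^{\otimes m}H=m\binom d2$, since the free Majoranas are uncorrelated in $\omega$. Hence
$$
u_m\le m\bar S+\sqrt m\binom d2 .
$$
Equation (3.8) gives $\bar S\ge\mathcal E(M)$. ∎

### C. The second variation

We now prove Proposition III.3. All implied constants depend only on $d$ and on the compact set of regular cuts.

*Step 1: Bob's operators.* Define a column $\phi$ of linear forms by
$$
2W^{-1}c=\gamma+i\phi .
$$
By Eq. (3.5), $\phi$ anticommutes with Alice's Majoranas, so it belongs to Bob. The anticommutation relations of $c$ give
$$
\tfrac12\{\phi_\mu,\phi_\nu\}=\delta_{\mu\nu},\qquad
\tfrac12\{\phi_\mu,\phi_\nu^\dagger\}=C_{\mu\nu},\qquad
C:=N^{-1}-\mathbb 1 .
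$$
Put
$$
D:=\bar C^{-1}=(\mathbb 1-\bar N)^{-1}-\mathbb 1,\qquad \Delta:=C-D .
$$
We have $0<N<N+XX^{\mathsf T}=\mathbb 1-\bar N<\mathbb 1$. Therefore $C$, $D$, and $\Delta$ are positive definite. Define
$$
\theta:=\phi-C\phi^*,\qquad
\beta:=\Delta^{-1}(\phi-D\phi^*)=\Delta^{-1}\theta+\phi^* . \tag{3.9}
$$
Substitution shows that the entries of $\beta$ and $\theta^*$ anticommute with every $\phi_\nu$, and that $\frac12\{\beta_\mu,\theta_\nu^\dagger\}=\delta_{\mu\nu}$.

These entries therefore anticommute with every $c_a$, so they have no $c_a^\dagger$ component. On $\mathcal C_m$, the columns $\beta$ and $\theta^*$ act as $U\lambda$ and $(U^{\mathsf T})^{-1}\lambda$ for some invertible matrix $U$. Bob's operators $L_{jl}:=\sum_\mu\theta_{\mu j}^\dagger\beta_{\mu l}$ thus satisfy
$$
L_{jl}\psi=\sum_\alpha\lambda_{\alpha j}\lambda_{\alpha l}\psi=
\begin{cases}-2iJ_{jl}\psi,&j\ne l,\\ d\,\psi,&j=l,\end{cases}
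\qquad\psi\in\mathcal C_m. \tag{3.10}
$$

Use a Jordan–Wigner ordering with Bob first, and regard a physical $\psi\in\mathcal C_m$ as a matrix $\Psi:\mathcal H_A\to\mathcal H_B$. Bob's operators act by left multiplication. Alice's Majoranas act as $\Psi\mapsto P_B\Psi\tilde\gamma^{\mathsf T}$, where $\tilde\gamma$ are her local matrices and $P_A,P_B$ are the local parities.

Definite parity means $P_B\Psi=\pm\Psi P_A$. The constraint $\phi_{\mu j}\psi=i\gamma_{\mu j}\psi$ becomes
$$
\phi_{\mu j}\Psi=\Psi\hat\gamma_{\mu j},\qquad
\hat\gamma_{\mu j}:=\pm iP_A\tilde\gamma_{\mu j}^{\mathsf T}. \tag{3.11}
$$
The $\hat\gamma_{\mu j}$ are Hermitian Clifford generators and act irreducibly on $\mathcal H_A$. They preserve $\ker\Psi$, so this kernel is zero. Thus $\hat\rho:=\Psi^\dagger\Psi=\psi_A^{\mathsf T}$ is invertible. Equation (3.11) also shows that Bob's state $\sigma:=\Psi\Psi^\dagger$ obeys
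$$
\phi_{\mu j}\,\sigma=\sigma\,\phi_{\mu j}^\dagger . \tag{3.12}
$$

*Step 2: Sums of bilinears are nearly constant.* From now on, $\psi$ is a minimizer. Comparison with $\xi^{\otimes m/2}$ gives $\langle H\rangle_\psi=O(m^{3/2})$.

Let $\langle\cdot\rangle_0$ denote the expectation in the maximally mixed state on $\mathcal C_1$. For any two linear forms $x,y$ of one copy,
$$
\Big\|\Big(\sum_jx_jy_j-m\langle xy\rangle_0\Big)\psi\Big\|=O(m^{3/4}). \tag{3.13}
$$
To see this, expand $xy$ in $\lambda,c,c^\dagger$ and move the annihilation operators to the right, where they kill $\psi$. The constant term is $\langle xy\rangle_0$. The terms $\lambda_\alpha\lambda_\beta$ with $\alpha\ne\beta$ contribute $O(\langle H\rangle_\psi^{1/2})$. The terms $\lambda c^\dagger$ and $c^\dagger c^\dagger$ give orthogonal vectors for different $j$, and so contribute $O(\sqrt m)$.

We apply this to two operators on $\mathbb C^d\otimes\mathcal H_B$,
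$$
\mathbb S_1=\sum_j\phi_j^*\theta_j^\dagger,\qquad
\mathbb S_2=\sum_j\phi_j^*\phi_j^\dagger .
$$
Their one-copy means are
$$
s_1=-(\mathbb 1+D)^{-1}\Delta,\qquad s_2=\mathbb 1-N+\bar N . \tag{3.14}
$$

For $s_1$, write $\Delta\beta=(\phi+\phi^*)-(\mathbb 1+D)\phi^*$. The column $\phi+\phi^*$ involves only $c$ and $c^\dagger$, while the entries of $\theta^\dagger$ preserve $\mathcal C_1$. Hence $\langle(\phi+\phi^*)\theta^\dagger\rangle_0=0$. Also $\langle\beta\theta^\dagger\rangle_0=U\langle\lambda\lambda^{\mathsf T}\rangle_0U^{-1}=\mathbb 1$.

For $s_2$, use $\phi_\nu\phi_\mu=\gamma_\mu\gamma_\nu$ on $\mathcal C_1$ and $\langle\gamma\gamma^{\mathsf T}\rangle_0=XX^{\mathsf T}+2N$, and take complex conjugates.

For $r>0$, put
$$
\zeta=\sigma/r,\qquad
R=\zeta(\mathbb 1+\zeta)^{-1}=\Psi(\hat\rho+r)^{-1}\Psi^\dagger,\qquad
\mathsf a=\zeta(C+\zeta)^{-1}.
$$
Here $C$ acts on $\mathbb C^d$ and $\zeta$ acts on $\mathcal H_B$, so they commute. For operators that depend on $r$, we use the norm
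$$
\|Y\|_*^2=\int_0^\infty\operatorname{Tr}(Y^\dagger Y)\,dr .
$$
We have $\int_0^\infty R^2dr=\sigma$, and $\mathsf a$ equals $R$ times a uniformly bounded operator that commutes with it. Equation (3.13), applied to the adjoints of the entries of $\mathbb S_p$, therefore gives
$$
\|\mathsf a\|_*=O(1),\qquad
\|R(\mathbb S_p-ms_p)\|_*+\|\mathsf a(\mathbb S_p-ms_p)\|_*=O(m^{3/4}),\quad p=1,2. \tag{3.15}
$$

*Step 3: The second-order condition.* Fix $j\ne l$ and write $J=J_{jl}$. Evaluate the functional in Eq. (3.6) on the normalization of $e^{zJ}\psi$, with $z\in\mathbb C$. It is smooth by Step 1. It is independent of $\operatorname{Im}z$, by Lemma III.2 and $[J,H]=0$.

Minimality makes the quadratic Taylor term a nonnegative multiple of $(\operatorname{Re}z)^2$. In particular, the coefficient of $z^2$ in the expansion in $z$ and $\bar z$ is nonnegative.

Since $\psi$ is a critical point, the quadratic term is the same along the normalization of $\psi+z(J-\langle J\rangle)\psi$. Along this curve, the normalization and the penalty contribute no $z^2$ term. By Eq. (3.10), the coefficient of $z$ in $\hat\rho$ is $Z-\langle J\rangle\hat\rho$, where $Z=\frac i2\Psi^\dagger L_{jl}\Psi$.

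The quadratic term of $S(\hat\rho+\delta)$ is $-\frac12\int_0^\infty\operatorname{Tr}[\delta(\hat\rho+r)^{-1}]^2dr$. Using $\int_0^\infty\hat\rho(\hat\rho+r)^{-2}dr=\mathbb 1$ and $\operatorname{Tr}Z=\langle J\rangle$, we obtain
$$
\int_0^\infty\operatorname{Tr}\big[Z(\hat\rho+r)^{-1}\big]^2dr\le\langle J\rangle^2 . \tag{3.16}
$$

To sum these inequalities, set $\mathbb T=\sum_j\beta_jR\,\theta_j^\dagger$. Cyclicity of the trace gives
$$
\operatorname{Tr}\mathbb T^2=\sum_{j,l}\operatorname{Tr}(L_{jl}RL_{lj}R).
$$
By Eq. (3.10), a term with $j\ne l$ is four times the integrand in Eq. (3.16). A term with $j=l$ integrates to $d^2$.

The $m\times m$ matrix with off-diagonal entries $2\langle J_{jl}\rangle$ and zero diagonal is a sum of $d$ covariance matrices. Its squared Hilbert–Schmidt norm is therefore at most $d^2m$. We conclude that
$$
\int_0^\infty\operatorname{Tr}\mathbb T^2\,dr\le2d^2m . \tag{3.17}
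$$

*Step 4: Positivity.* The operator $\mathbb T$ need not be Hermitian, so Eq. (3.17) is not yet a norm bound. We show that, up to a small error, $\mathbb T$ is the product of a positive operator and a Hermitian one.

Equation (3.12) gives $\phi_jR=\zeta\phi_j^*(\mathbb 1-R)$. Hence $\theta_jR=\zeta\phi_j^*-(C+\zeta)\phi_j^*R$, and
$$
\phi_j^*R=\mathsf a\phi_j^*-(C+\zeta)^{-1}\theta_jR,\qquad
\phi_jR=\mathsf a\,\theta_jR+C\mathsf a\,\phi_j^* . \tag{3.18}
$$
Let $\mathbb G=\sum_j\theta_jR\,\theta_j^\dagger$, which is Hermitian. Equations (3.9) and (3.18) yield
$$
\mathbb T=\mathsf b\,\mathbb G+\mathsf a\,\mathbb S_1,\qquad
\mathsf b:=\Delta^{-1}-(C+\zeta)^{-1}=(C+\zeta)^{-1}(D+\zeta)\Delta^{-1}.
$$
The operator $\mathsf b$ is Hermitian and satisfies $0<\Delta^{-1}-C^{-1}\le\mathsf b\le\Delta^{-1}$.

By Eq. (3.14), we have $\mathsf a s_1=-\mathsf b\,G_0(\zeta)$, where
$$
G_0(\zeta):=\Delta\,\zeta(D+\zeta)^{-1}(\mathbb 1+D)^{-1}\Delta .
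$$
This operator is Hermitian even if $C$ and $D$ do not commute. Thus $\mathbb W:=\mathbb G-mG_0(\zeta)$ is Hermitian, and
$$
\mathbb T=\mathsf b\,\mathbb W+\mathsf a(\mathbb S_1-ms_1).
$$

The norm $\|\mathbb W\|_*$ is finite, since $\mathbb W$ is bounded as $r\to0$ and decays as $1/r$ at infinity. For some constant $b_0>0$,
$$
\operatorname{Tr}(\mathsf b\mathbb W)^2=\|\mathsf b^{1/2}\mathbb W\mathsf b^{1/2}\|_2^2\ge b_0\|\mathbb W\|_2^2 .
$$
Equations (3.15) and (3.17), with the Cauchy–Schwarz inequality, now give
$$
b_0\|\mathbb W\|_*^2\le O(m^{3/4})\|\mathbb W\|_*+O(m^{3/2}).
$$
It follows that
$$
\|\mathbb G-mG_0(\zeta)\|_*=O(m^{3/4}). \tag{3.19}
$$

*Step 5: Entropy production.* Since $\psi_A$ is even, $\hat\gamma\hat\rho\hat\gamma$ is the transpose of $\tilde\gamma\psi_A\tilde\gamma$. The formula $\log x=\int_0^\infty[(1+r)^{-1}-(x+r)^{-1}]dr$ and Eq. (3.11) give
$$
I(\psi)=\int_0^\infty\sum_{\mu,j}\operatorname{Tr}\big(\phi_{\mu j}R\phi_{\mu j}^\dagger-R\big)\,dr .
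$$
The second identity in Eq. (3.18) and its adjoint give
$$
\sum_j\phi_jR\phi_j^\dagger=\mathsf a\mathbb G\mathsf a+\mathsf a\,\mathbb S_1^\dagger\mathsf aC+C\mathsf a\,\mathbb S_2 .
$$
The diagonal entries of $\mathbb S_2$ equal $m\mathbb 1$, and $C\mathsf a-R=(C-\mathbb 1)\mathsf aR$. Therefore
$$
I(\psi)=\int_0^\infty\operatorname{Tr}\big[\mathsf a^2\mathbb G+C\mathsf a\,\mathbb S_1^\dagger\mathsf a+(C-\mathbb 1)\mathsf aR\,\mathbb S_2\big]dr . \tag{3.20}
$$

Replace $\mathbb G,\mathbb S_1,\mathbb S_2$ by $mG_0(\zeta),ms_1,ms_2$. By the Cauchy–Schwarz inequality and Eqs. (3.15) and (3.19), the error is $O(m^{3/4})$.

The new integrand depends on $\psi$ only through the eigenvalues of $\sigma$, and zero eigenvalues contribute nothing. For an eigenvalue $p>0$, the substitution $x=p/r$ gives the contribution $mp\,I_0$, where
$$
I_0=\int_0^\infty\operatorname{Tr}\Big[(C+x)^{-2}G_0(x)+C(C+x)^{-2}s_1^\dagger+\frac{(C-\mathbb 1)(C+x)^{-1}}{1+x}\,s_2\Big]dx . \tag{3.21}
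$$
Appendix B shows that $I_0=\operatorname{Tr}[(\mathbb 1-2N)\log C]$. The eigenvalues of $\sigma$ sum to one, so Eq. (3.7) follows. ∎

### D. Consequences for additivity

The first consequence places $\tau$ in a two-parameter family of exactly solved nonadditive states.

**Corollary III.4 (Two modes).** Let $\rho$ be the equal mixture of
$$
\sqrt{1-p}\,|00\rangle+\sqrt p\,|11\rangle
\quad\text{and}\quad
\sqrt{1-q}\,|01\rangle+\sqrt q\,|10\rangle .
$$
For both roofs,
$$
E_F(\rho)=\tfrac12\big[h(p)+h(q)\big],\qquad
E_F^\infty(\rho)=\tfrac12h(p+q-2pq).
$$
The second value is strictly smaller whenever $0<p,q<1$.

*Proof.* The support contains one line of each parity. The decomposition is therefore unique, and its branches are Gaussian, which gives the known one-copy value [5,7].

With $|11\rangle=c_A^\dagger c_B^\dagger|00\rangle$, both vectors are annihilated by
$$
c=\sqrt{(1-p)(1-q)}\,c_A-\sqrt{pq}\,c_A^\dagger-\sqrt{(1-p)q}\,c_B-\sqrt{p(1-q)}\,c_B^\dagger .
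$$
This operator satisfies $c^2=0$ and $\{c,c^\dagger\}=\mathbb 1$, so $\rho$ is flat. The eigenvalues of $\Pi_A$ are $0$ and $(1-p)(1-q)+pq$, and Theorem III.1 gives the second value.

Strictness holds because the sum modulo two of two independent nonconstant bits does not determine the pair. ∎

The state $\tau$ corresponds to $p=q=\frac12$. It violates both additivity and strong superadditivity of $E_F^{\rm phys}$ [5]. On flat states, regularization restores both properties.

**Corollary III.5 (Strong superadditivity after regularization).** Let $\omega$ be a physical state on $A_1A_2:B_1B_2$ whose marginals $\omega_i$ on $A_i:B_i$ are flat Gaussian states. Then
$$
E_F^{{\rm phys},\infty}(\omega)\ge E_F^{{\rm phys},\infty}(\omega_1)+E_F^{{\rm phys},\infty}(\omega_2),
$$
with equality for $\omega=\omega_1\otimes\omega_2$.

*Proof.* The parity $P_1$ of $A_1B_1$ is a product of local unitaries. The state $\omega'=(\omega+P_1\omega P_1)/2$ has covariance matrix $M_1\oplus M_2$. Convexity and Eq. (3.1) give
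$$
E_F^{\rm phys}(\omega^{\otimes m})\ge E_F^{\rm phys}(\omega'^{\otimes m})\ge m\,[\mathcal E(M_1)+\mathcal E(M_2)].
$$
For a product state, equality follows from Eq. (3.2). ∎

## IV. An asymptotic gap at full rank

For flat states the two roofs have the same regularization. We now show that this fails for $\tau_t=(\mathbb 1-it\gamma_2\gamma_3)/4$. Recall that its one-copy value is $f(t)=h\big((1+\sqrt{1-t^2})/2\big)$ for both roofs [5].

**Theorem IV.1 (Gaussian decompositions are asymptotically suboptimal).** For $0<t<1$,
$$
E_F^{{\rm phys},\infty}(\tau_t)\le\tfrac12f(t), \tag{4.1}
$$
whereas for every $m\ge1$,
$$
\frac1mE_F^{\rm fG}(\tau_t^{\otimes m})\ge\frac12f(t)+\frac{t^2(1-t^2)^2}{108}. \tag{4.2}
$$

In both parts, let $a_j$ and $b_j$ be the operators $\gamma_2$ and $-\gamma_3$ of copy $j$. The commuting signs $Q_j=ia_jb_j$ are independent with mean $t$. The other Majoranas are uncorrelated spectators.

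### A. The physical ensemble

*Proof of Eq. (4.1).* Let $m=2q$. The spectators form local maximally mixed modes and cost nothing.

Regard $a_j,b_j$ as one mode, occupied when $Q_j=-1$. The total occupation $\nu$ is binomial with parameters $m$ and $\delta=(1-t)/2$. Given $\nu$, the state is maximally mixed on $\bigwedge^\nu\mathbb C^m$.

The group $O(m)$, acting on the $a_j$ and the $b_j$ simultaneously, preserves entanglement. Its representations $\bigwedge^\nu\mathbb C^m$ are irreducible and pairwise inequivalent. The group average of a pure state therefore depends only on its distribution of $\nu$. It suffices to find, for each parity $\epsilon\in\{0,1\}$, one vector with the correct conditional distribution and small entanglement.

Put $q'=q-\epsilon$ and $X_i=ia_{2i-1}a_{2i}$ for $1\le i\le q'$. These operators commute, and each flips two occupations. Let $\Omega_0$ be the vacuum and $\Omega_1=a_m\Omega_0$. Let $|l\rangle$ be the normalized sum of $\prod_{i\in I}X_i\,\Omega_\epsilon$ over all $l$-element sets $I\subseteq\{1,\dots,q'\}$. Define
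$$
\psi=\sum_l\sqrt{\pi_l}\,|l\rangle,\qquad
\pi_l=\Pr[\nu=2l+\epsilon\mid\nu\equiv\epsilon \bmod 2].
$$
This vector has the required distribution, and
$$
\langle X_i\rangle_\psi=\frac2{q'}\sum_l\pi_l\sqrt{\frac{\pi_{l+1}}{\pi_l}(l+1)(q'-l)} .
$$
With $\nu=2l+\epsilon$, the ratio is
$$
\frac{\pi_{l+1}}{\pi_l}=\frac{(m-\nu)(m-\nu-1)\,\delta^2}{(\nu+1)(\nu+2)(1-\delta)^2}.
$$
As $m\to\infty$, we have $l/q'\to\delta$ in probability, and the ratio tends to one in probability. All summands are nonnegative, so
$$
\liminf_{m\to\infty}\langle X_i\rangle_\psi\ge2\sqrt{\delta(1-\delta)}=\sqrt{1-t^2}.
$$
Each $X_i$ is the occupation sign of one of Alice's modes. Subadditivity of entropy gives
$$
S(\psi_A)\le q'\,h\big((1+\langle X_1\rangle_\psi)/2\big)+\epsilon\log2\le\tfrac m2f(t)+o(m).\qquad∎
$$

### B. The Gaussian obstruction

A Gaussian ensemble with entanglement close to $mf(t)/2$ would give $\sum_jQ_j$ about twice its variance in the target state. The following proof quantifies this.

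*Proof of Eq. (4.2).* Write the covariance matrix of a Gaussian branch as
$$
K=\begin{pmatrix}K_A&Z\\-Z^{\mathsf T}&K_B\end{pmatrix},
$$
listing the $a_j$ first at Alice and the $b_j$ first at Bob. Purity gives
$$
-K_A^2=\mathbb 1-ZZ^{\mathsf T},\qquad K_AZ+ZK_B=0. \tag{4.3}
$$
By Eq. (2.1), the branch has entanglement $\frac12\sum_if(z_i)$, where $z_1\ge\dots\ge z_{2m}$ are the singular values of $Z$.

Let $\Theta$ project onto the first $m$ coordinates, and put $Y=Z-t\Theta$. The ensemble average satisfies $\mathbb EY=0$. Define $x\ge0$ by $\mathbb E\|Y\|_2^2=mx^2$.

We first bound the entanglement in terms of $x$. With $r=\sqrt{1-z^2}$, differentiation gives
$$
f''(z)=\frac{\operatorname{artanh}r-r}{r^3}\ge\frac13,\qquad f(0)=f'(0)=0.
$$
Thus $\tilde f(z)=f(z)-z^2/6$ is nonnegative, nondecreasing, and convex. Since $\sum_{i\le m}z_i\ge\operatorname{Tr}\Theta Z$, Jensen's inequality gives $\mathbb E\sum_i\tilde f(z_i)\ge m\tilde f(t)$. Also $\mathbb E\|Z\|_2^2=m(t^2+x^2)$. The average entanglement is therefore at least
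$$
m\Big[\frac{f(t)}2+\frac{x^2}{12}\Big]. \tag{4.4}
$$

It remains to bound $x$ from below. By Wick's rule, the variance of $T=\sum_jQ_j$ in a branch is
$$
\operatorname{Var}_KT=m-\operatorname{Tr}(\Theta Z\Theta Z)+\operatorname{Tr}(\Theta K_A\Theta K_B).
$$
Equation (4.3) gives $\Theta K_B=-K_A\Theta-(K_AY+YK_B)/t$. Since $K_A$ and $K_B$ are contractions,
$$
\operatorname{Tr}(\Theta K_A\Theta K_B)\ge m-\operatorname{Tr}(\Theta ZZ^{\mathsf T})-\frac{2\sqrt m}{t}\|Y\|_2 .
$$
Both $\operatorname{Tr}(\Theta Z\Theta Z)$ and $\operatorname{Tr}(\Theta ZZ^{\mathsf T})$ have mean at most $m(t^2+x^2)$. The mean branch variance cannot exceed the variance $m(1-t^2)$ in $\tau_t^{\otimes m}$. Combining these facts gives
$$
2x^2+2x/t\ge1-t^2 .
$$
If $x<t(1-t^2)/3$, the left side would be less than $\frac89(1-t^2)$. Hence $x\ge t(1-t^2)/3$, and Eq. (4.4) proves the claim. ∎

## V. Discussion

For a flat Gaussian state, the regularized entanglement of formation is determined by the spectrum of one $2n_A\times2n_A$ matrix. The optimal rate comes from pairing each free Majorana with its counterpart in a second copy. The mechanism found for $\tau$ in Ref. [5] is thus asymptotically optimal on the whole class.

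Two limitations remain. First, Theorem III.1 fixes the $m$-copy value only up to $O(\sqrt m)$. For $\tau$, its lower bound agrees with Eq. (1.1) at even $m$ and misses the additional $\frac12\log2$ at odd $m$.

Second, the converse needs the free Majoranas to be uncorrelated. That assumption gives the value of $s_1$ in Eq. (3.14), which makes $G_0$ Hermitian. The argument does not apply to $\tau_t$ for $0<t<1$, and we have not proved that Eq. (4.1) is an equality. Theorem IV.1 shows that asymptotically optimal decompositions of this family must use non-Gaussian branches.

## Appendix A: Continuity in the cut

We show that $S(\psi_A)/m$ is continuous in the cut, uniformly in $m$ and $\psi$. The penalty in Eq. (3.6) does not depend on the cut, so continuity of $e$ follows. The argument is the telescoping method of Leung and Smith [16].

Alice's orthonormal frame in Eq. (3.5) depends continuously on $(X,N)$. The frames of two nearby cuts differ by a rotation close to the identity. This rotation is implemented by a Gaussian unitary $V$ on one copy with $\|V-\mathbb 1\|\le\varepsilon/2$, where $\varepsilon\to0$ as the cuts approach each other. Changing the cut is equivalent to applying $V$ to every copy.

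Apply these unitaries one at a time. Step $j$ changes Alice's state by at most $\varepsilon$ in trace norm, and leaves its restriction to her other copies unchanged. The change in her entropy is therefore the change in the conditional entropy of her $j$th copy given the others.

For $\varepsilon\le\frac12$, the Alicki–Fannes inequality [17] bounds this change by $4\varepsilon\log2^{d/2}+2h(\varepsilon)$. Summing over $j$ proves the claim.

## Appendix B: Evaluation of the integral

We evaluate the three terms of Eq. (3.21). If $Cu=yu$ and $Dv=zv$, then $u^\dagger\Delta v=(y-z)\,u^\dagger v$. Partial fractions give
$$
\int_0^\infty\frac{(y-z)^2\,x}{(y+x)^2(z+x)}\,dx=y-z-z\log\frac yz .
$$
Expand the first term in the eigenbases of $C$ and $D$, and use $D(\mathbb 1+D)^{-1}=\bar N$. It equals
$$
\operatorname{Tr}\big[\Delta(\mathbb 1+D)^{-1}\big]-\operatorname{Tr}\big[\bar N(\log C-\log D)\big].
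$$
The second term equals
$$
\operatorname{Tr}s_1^\dagger=-\operatorname{Tr}\big[\Delta(\mathbb 1+D)^{-1}\big].
$$
The third term equals
$$
\operatorname{Tr}[s_2\log C]=\operatorname{Tr}\big[(\mathbb 1-N+\bar N)\log C\big].
$$
Their sum is $\operatorname{Tr}[(\mathbb 1-N)\log C]+\operatorname{Tr}[\bar N\log D]$. Since $D=\bar C^{-1}$, the last trace is $-\operatorname{Tr}[N\log C]$. Hence $I_0=\operatorname{Tr}[(\mathbb 1-2N)\log C]$.
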